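# A Dichotomy for Approximate Uncertainty Quantification under Transitive Permutation Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest probability with which a random vector can leave a convex safe set, given its mean, a bounded convex support, convex moment bounds and a group of coordinate permutations that preserves its distribution. The safe set need not be symmetric, and all sets and functions are accessed through oracles. If the coordinates form a bounded number of exchangeable populations, a randomized algorithm bounds this probability within a factor $2+\delta$, up to an additive error and an $O(\delta)$ inflation of the ambiguity set. For fixed $\delta$, its effort is polynomial in the dimension, the aspect ratio of the instance and the inverse error. The factor improves to $1+\delta$ if the safe set is point symmetric, or if the moment information is point symmetric and the probability is at most $1/5$. Conversely, a family of transitive groups with an unbounded number of populations requires superpolynomially many oracle calls for every constant factor and inflation. Under cyclic stationarity, approximation is NP-hard already for one linear constraint and an explicit polyhedral support.

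## 1 Introduction

Suppose that a system works properly as long as a random parameter vector $\tilde z\in\mathbb R^P$ stays in a closed convex set $\mathcal S$. If the distribution of $\tilde z$ is only known to lie in an ambiguity set $\mathcal P$, then the strongest available guarantee is the worst-case violation probability

$$V(\mathcal P,\mathcal S)=\sup_{\mathbb P\in\mathcal P}\ \mathbb P[\tilde z\notin\mathcal S].\tag{1}$$

Hanasusanto, Roitch, Kuhn and Wiesemann [9] ask which combinations of moment information and structural information make (1) tractable. They show that one convex quadratic safety constraint makes the problem NP-hard [9, Theorem 1], and they therefore concentrate on polyhedral safe sets. For these they obtain conic reformulations that accommodate point symmetry and, in several cases, unimodality. See [13, 16] for related results.

Point symmetry is invariance under a group of order two. Much larger groups occur in applications: customers of one segment are exchangeable, periodic signals may be stationary, and the nodes of a random network can be relabeled. The reformulation in [9, Theorem 4] lists which constraint is violated at each point of an orbit. For $J$ constraints and a group $G$, this approach leads to $(J+1)^{|G|}$ cases, which suggests that more symmetry makes (1) harder. We show that one kind of symmetry has the opposite effect, and that among transitive permutation groups it is the only one.

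The relevant parameter is the number $k(G)$ of *populations*, the maximal sets of coordinates whose even permutations all belong to $G$. Our results concern the normalized instances and the notion of approximation of Sections 2 and 3.

- If $k(G)$ is bounded, then (1) can be approximated with polynomial effort for every convex safe set with a membership oracle (Theorem 1).
- If $G$ is transitive, then every constant-factor approximation needs $P^{\Omega(\min\{k(G),\log P\})}$ oracle calls (Theorem 2). This classifies all families of transitive groups (Corollary 1).
- Under cyclic stationarity, even a single linear safety constraint is NP-hard to treat approximately (Theorem 3).

Classical symmetry reduction [8] requires the whole problem to be invariant, whereas $\mathcal S$ is arbitrary here. The finite de Finetti theorem [6] concerns events that involve few coordinates. The closest precursors of Theorem 1 are the polynomial-size nets of sorted vectors used for symmetric norms [1, 4]; see also [2]. We borrow their idea of rounding values and multiplicities geometrically. Those nets control convex functions, but violation probabilities are neither convex nor monotone under majorization. Our main tool is a random rounding that stays in any given halfspace through the original point with probability almost $1/2$. It plays the role that the Lévy and Kahane inequalities [10] play for independent symmetric summands. Theorem 2 uses the familiar device of hiding a small piece of a convex body from an oracle algorithm [3]. Theorem 3 adapts the embedding of graphs into circulant graphs from [5].

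Section 2 introduces the ambiguity sets, Section 3 states the results, Section 4 describes the algorithm, and Section 5 summarizes. The proofs are in the appendix.

**Notation.** We write $\mathcal B=[-1,1]^P$, $\mathbf e$ for the vector of ones and $\operatorname{co}$ for the convex hull. The symmetric and alternating groups are $\operatorname{Sym}$ and $\operatorname{Alt}$. The orbit of $z$ under a permutation group $G$ is $Gz$, and $\Pi z$ is the average of this orbit. The group is *transitive* if it can move any coordinate to any other.

## 2 Ambiguity Sets

### 2.1 Invariant Moment Ambiguity Sets

For a group $G$ of permutations of the $P$ coordinates, we consider

$$\mathcal P=\left\{\mathbb P:\ \mathbb P\text{ is }G\text{-invariant},\ \ \mathbb P[\tilde z\in\mathcal C]=1,\ \ \mathbb E_{\mathbb P}[\tilde z]=0,\ \ \mathbb E_{\mathbb P}[g(\tilde z)]\le b\right\}.\tag{2}$$

The support $\mathcal C$ is closed, convex and $G$-invariant. The components of the Borel function $g:\mathcal C\to\mathbb R^M$ are convex and $G$-invariant. Any known mean can be shifted to zero. We assume that the mean is strictly admissible and strictly safe, in the following normalized form.

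**(W)** We have $\mathcal B\subseteq\mathcal C\subseteq R\mathcal B$ for a known *aspect ratio* $R$. Moreover, $g\le b$ on $\mathcal B$, and $\mathcal B\subseteq\mathcal S$.

The moment information is *point symmetric* if $\mathcal C=-\mathcal C$ and $g$ is even. Bounds on variances, mean absolute deviations or Huber losses over a symmetric box are of this type.

For $\lambda\ge1$, the *inflated ambiguity set* $\mathcal P_\lambda$ is the image of $\mathcal P$ under the map

$$T_\lambda z=\lambda\,\Pi z+\lambda^2(z-\Pi z).$$

Since $T_\lambda^{-1}z\in\lambda^{-1}\operatorname{co}(Gz)$, we have $\mathcal P\subseteq\mathcal P_\lambda$. We also have $T_\lambda z\in(2\lambda^2-\lambda)\operatorname{co}(\pm Gz)$. For point symmetric moment information, $\mathcal P_\lambda$ is therefore contained in the ordinary dilation of $\mathcal P$ by $2\lambda^2-\lambda$.

### 2.2 Populations

Join two coordinates if $G$ contains a 3-cycle that moves both. The connected components are the *populations* of $G$, and $k(G)$ is their number. Each population has one element or at least three. A connected family of 3-cycles generates the alternating group of its support [7], so $G$ contains $\operatorname{Alt}(I)$ for each population $I$. Conjugation shows that $G$ permutes its populations. Given generators of $G$, one can find the populations and sample uniformly from $G$ in polynomial time [15].

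### 2.3 Examples

**Example 1 (Partial Exchangeability)** If the coordinates form $k$ classes of size at least three, and $G$ permutes each class freely, then $k(G)=k$. Full exchangeability corresponds to $k=1$.

**Example 2 (Stationarity)** The cyclic shifts of $P\ge4$ coordinates form a transitive group with $k(G)=P$.

**Example 3 (Clusters)** Consider $m$ clusters of $n\ge2$ coordinates each, where the clusters and the coordinates within each cluster can be permuted freely. This group $\operatorname{Sym}(n)\wr\operatorname{Sym}(m)$ is transitive. It has $m$ populations if $n\ge3$ and $P$ populations if $n=2$.

**Example 4 (Networks)** Relabeling $n\ge5$ nodes permutes the $P=\binom n2$ edge weights of a network transitively, and $k(G)=P$.

## 3 Uncertainty Quantification

An algorithm may test membership in $\mathcal C$ and $\mathcal S$, and it may evaluate $g$. We call $\hat V$ a *$(\kappa,\lambda,\eta)$-estimate* if

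$$V(\mathcal P,\mathcal S)\ \le\ \hat V\ \le\ \kappa\,V(\mathcal P_\lambda,\mathcal S)+\eta.\tag{3}$$

The first inequality makes $\hat V$ a valid safety certificate, and the second limits its conservatism. Some inflation is unavoidable even under full exchangeability; see Remark 1 in the appendix.

**Theorem 1 (Few Populations)** *For every $\delta\in(0,1]$ and $k\in\mathbb N$ there is a constant $a=a(\delta,k)$ with the following property. If $k(G)\le k$ and (W) holds, then a $(2+\delta,1+\delta,\eta)$-estimate can be computed with probability at least $1-\beta$ using*

$$(2PR)^{a}\cdot\operatorname{poly}\big(M,\,1/\eta,\,\log(1/\beta)\big)$$

*oracle calls, random samples and arithmetic operations, and one linear program of that size. The factor $2+\delta$ can be replaced with $1+\delta$ if*

*(i) $\mathcal S=-\mathcal S$, or*

*(ii) the moment information is point symmetric and $V(\mathcal P,\mathcal S)\le1/5$.*

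Theorem 1 does not require transitivity. It covers joint linear constraints, linear matrix inequalities and recourse conditions $\mathcal S=\{z:\exists y\ \text{with}\ Wy\ge h+Sz\}$. Case (i) includes the quadratic constraint $\|Sz\|_2\le t$ of [9, Theorem 1]. Case (ii) places no symmetry requirement on the safe set.

**Theorem 2 (Many Populations)** *For every $\lambda\ge1$ there are $c>0$ and $P_0$ such that the following holds for all transitive groups $G$ on $P\ge P_0$ coordinates. Any randomized algorithm that distinguishes $V(\mathcal P,\mathcal S)=1$ from $V(\mathcal P_\lambda,\mathcal S)=0$ with probability at least $2/3$ needs*

$$P^{\,c\,\min\{k(G),\ \log P\}}$$

*oracle calls in the worst case. This holds for instances satisfying (W) with $M=0$ and $R=P^3$, even if $\mathcal C$ is known and $\mathcal S$ has a separation oracle.*

A $(\kappa,\lambda,1/2)$-estimate distinguishes these two cases for every $\kappa$. The two theorems thus give the following classification.

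**Corollary 1 (Dichotomy)** *For any family of transitive permutation groups, the following statements about instances satisfying (W) are equivalent. Algorithms must succeed with probability $2/3$.*

*(a) The number of populations is bounded over the family.*

*(b) For each fixed $\delta\in(0,1]$, one can compute $(2+\delta,1+\delta,\eta)$-estimates with effort, counted as in Theorem 1, polynomial in $P$, $R$, $M$ and $1/\eta$.*

*(c) For some constants $\kappa$ and $\lambda$, one can compute $(\kappa,\lambda,1/2)$-estimates with a number of oracle calls polynomial in $P$, $R$ and $M$.*

Symmetry can also destroy the tractability of explicit linear instances, which without it reduce to linear programs [9, Theorem 3].

**Theorem 3 (Stationarity)** *For the group of cyclic shifts, it is NP-hard to compute a $(P^{1/8},1.1,1/P)$-estimate. This holds even if $M=0$, $R=2$, $\mathcal C$ is a polytope given by its inequalities, and $\mathcal S$ bounds a single coordinate from above.*

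## 4 Approximation Algorithm

Let $F(x)$ be the fraction of the permutations $\pi\in G$ with $\pi x\notin\mathcal S$. Every invariant distribution satisfies $\mathbb P[\tilde z\notin\mathcal S]=\mathbb E_{\mathbb P}[F(\tilde z)]$. We will maximize this expectation over mixtures of polynomially many orbits.

Fix $\delta$ and $k$, and define the constants

$$\lambda=1+\delta,\quad\alpha=1+\tfrac\delta2,\quad\varepsilon=\tfrac{\delta}{200},\quad\tau=\tfrac\delta{40},\quad\theta_0=\frac{\delta}{39(1+k!)},$$

$$\Theta=\{\theta_0\varepsilon^{4j}:0\le j<\lceil1/\varepsilon\rceil\},\qquad\gamma=\big(\tfrac{\varepsilon}{6}\min\Theta\big)^4,\qquad\rho=1+\gamma.$$

A population is *large* if it has at least $3/\theta_0$ elements, and *small* otherwise. Let $H\subseteq G$ be the product of the alternating groups of the large populations. Let $Q$ be the orthogonal projection that subtracts the population average on each large population and sets all other coordinates to zero. Put $\mathcal L=\{l\in\mathbb Z:\tau\le\rho^l\le4R\}$.

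A *template* is a triple $(c,w,\theta)$ with $\theta\in\Theta$ and the following properties.

**(T1)** The vector $c\in\tau\mathbb Z^P\cap(R+1)\mathcal B$ is constant on each large population.

**(T2)** The vector $w$ vanishes on the small populations, and its nonzero entries have the form $\pm\rho^l$ with $l\in\mathcal L$.

**(T3)** For each large population and each sign there are integers $e_l\ge0$, $l\in\mathcal L$, such that the value $\pm\rho^l$ occurs in that population either $0$ or $\lceil\rho^{e_l}\rceil$ times, and

$$\sum_{l\in\mathcal L}|e_l-e_{l+1}|\le D_0\log(2PR).\tag{4}$$

Here $e_l=0$ above $\mathcal L$, and $D_0=D_0(\delta,k)$ is fixed in the proof of Lemma 2. We identify templates that differ by an element of $H$.

There are at most $2^{D+2L}$ integer vectors of length $L$ with $\ell_1$-norm at most $D$, and $|\mathcal L|=O(\log(2R))$. The multiplicities determine $w$ up to $H$ and at most $2^k$ parity choices. The vector $c$ has at most $3k/\theta_0$ free entries. Hence there are $(2PR)^{O(1)}$ templates, and they can be listed in that time. They depend neither on $\mathcal S$ nor on the moment bounds.

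A *cell* of a vector is a maximal set of coordinates that lie in one population and carry the same nonzero value. A *sample* of a template is the random vector

$$\hat x=c+Qy,\qquad y_i=w_i\big(1+\theta U_i+\theta U'_{[i]}\big).\tag{5}$$

Here $[i]$ is the cell of $w$ that contains $i$, and all variables $U_i$ and $U'_{[i]}$ are independent and uniform on $[-1,1]$. If $w_i=0$, then $y_i=0$.

**Orbit sampling algorithm.** Set $\eta'=\eta/9$. Let $\kappa=2+\delta$, or $\kappa=1+\delta$ in cases (i) and (ii).

1. **Candidates.** From each of the $N_T$ templates, draw $\lceil\log(2N_T/\beta)/\eta'\rceil$ samples $\hat x$ and form the points $q=T_\lambda^{-1}(\alpha\hat x)$. Add the at most $2^k$ vertices of $\{z\in\mathcal B:\Pi z=z\}$. Discard all points outside $\mathcal C$.
2. **Simulation.** Sample from $G$ to obtain numbers $\hat F_q$ that, with probability $1-\beta/2$, satisfy $|\hat F_q-F(T_\lambda q)|\le\eta'$ for all candidates $q$.
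3. **Mixing.** Compute
$$\ell=\max\Big\{\sum_qp_q\hat F_q:\ p\ge0,\ \sum_qp_q=1,\ \sum_qp_q\Pi q=0,\ \sum_qp_q\,g(q)\le b\Big\}.$$
4. **Output.** Return $\hat V=\kappa(\ell+2\eta')$.

## 5 Summary

The table collects the results. Polynomial bounds are for fixed $\delta$.

| Symmetry | Complexity of approximating (1) |
|---|---|
| Boundedly many exchangeable populations | Polynomial (Theorem 1) |
| A fixed number of exchangeable clusters | Polynomial (Theorem 1) |
| A growing number of exchangeable clusters | Superpolynomial (Theorem 2) |
| Relabeling of network nodes | Superpolynomial (Theorem 2) |
| Cyclic stationarity | Superpolynomial, and NP-hard for one linear constraint (Theorems 2 and 3) |

The exponent in Theorem 1 is very large, and the effort is polynomial in $R$ rather than $\log R$. The algorithm thus establishes a complexity boundary and is not meant as a practical method. It certifies a given design and does not optimize over designs. We do not know whether the factor $2$ can always be removed, or how Corollary 1 extends to intransitive groups.

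## Appendix: Proofs

The proof of Theorem 1 relies on three lemmas. The first identifies perturbations that almost preserve the convex hull of an orbit.

**Lemma 1** *Let $\theta\in(0,1]$, $n\ge8/\theta$ and $v\in\mathbb R^n$ with $\mathbf e^\top v=0$. Suppose that $y_i=\xi_iv_i$ with $0\le\xi_i\le1+\theta$, and that $\|y-v\|_1\le\theta\|v\|_1$. If $\bar y$ is the average entry of $y$, then*

$$y-\bar y\mathbf e\in(1+13\theta)\operatorname{co}(\operatorname{Alt}(n)v).$$

*Proof.* Assume that $v\neq0$. Let $L(i)$ be the sum of the $i$ largest entries of $v$, and let $i^*$ be the number of positive entries. The function $L$ is concave, vanishes at $0$ and $n$, and has the maximum $L^*=L(i^*)=\|v\|_1/2$.

Consider a set $A$ of $i\le n/2$ coordinates. If $i\le i^*$, then $\sum_Ay_j\le(1+\theta)L(i)$. If $i>i^*$, then concavity gives $L(i)\ge L^*/2$, and so

$$\sum_Ay_j\le L(i)+2\theta L^*\le(1+4\theta)L(i).$$

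In both cases $L(i)\ge(i/n)L^*$, which gives $i|\bar y|\le2\theta L(i)$. Thus $\sum_A(y_j-\bar y)\le(1+6\theta)L(i)$. For $i>n/2$, the same bound follows by applying this argument to $-v$, $-y$ and the complement of $A$. By Rado's theorem [12], these inequalities imply that $y-\bar y\mathbf e\in(1+6\theta)\operatorname{co}(\operatorname{Sym}(n)v)$.

Now let $j=\lfloor n/2\rfloor$, and obtain $v'\in\operatorname{co}(\operatorname{Alt}(n)v)$ by averaging the entries of ranks $j$, $j+1$ and $j+2$. This changes $L(i)$ only for $i\in\{j,j+1\}$. The new value is at least $\min\{L(j-1),L(j+2)\}$, which is at least $(1-4/n)L(i)$ by concavity. Since $v'$ has repeated entries,

$$(1-4/n)\operatorname{co}(\operatorname{Sym}(n)v)\subseteq\operatorname{co}(\operatorname{Sym}(n)v')=\operatorname{co}(\operatorname{Alt}(n)v')\subseteq\operatorname{co}(\operatorname{Alt}(n)v).$$

The claim follows from $(1+6\theta)/(1-\theta/2)\le1+13\theta$. ∎

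Next we round an arbitrary point $x\in R\mathcal B$ to a template. This procedure is used only in the analysis. Put $v=Qx$ and $c^*=x-v$.

*Step 1 (values).* Treat the coordinates with $v_i\ne0$ independently. Draw $N_i$ with $\Pr[N_i=j]=2^{-j-1}$ for $j\ge0$, and note that $\mu=\mathbb E[\rho^{-N_i}]=(1+\gamma)/(1+2\gamma)$. Round $|v_i|/\mu$ randomly and without bias to an adjacent power of $\rho$, multiply by $\rho^{-N_i}$, and restore the sign. Call the resulting vector $u$. The ratios $u_i/v_i$ have mean $1$ and lie in $[0,1+2\gamma]$, so their variances are at most $2\gamma$.

*Step 2 (multiplicities).* Treat the cells of $u$ independently. For a cell of size $m$, let $m'=\lceil\rho^{\lfloor\log_\rho m\rfloor}\rceil\in(m/\rho,m]$. With probability $m/(\rho m')$, keep a uniformly random subset of $m'$ of its entries. Otherwise keep none. Multiply the kept entries by $\rho$ and set the others to zero. Call the result $w$. Each entry is kept with probability $1/\rho$, so its multiplier has mean $1$ and variance $\gamma$.

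*Step 3 (noise).* Draw $\theta$ uniformly from $\Theta$, form $y$ from $w$ as in (5), and set $x^*=c^*+Qy$.

Let $\hat x$ be obtained in the same way as $x^*$, with the same noise, after rounding $c^*$ to $\tau\mathbb Z^P$ and deleting the entries of $w$ with absolute value below $\tau$. Then

$$\|\hat x-x^*\|_\infty\le5\tau=\delta/8.\tag{6}$$

We write $T'=\lambda^{-1}T_\lambda$, so that $T'x=\Pi x+\lambda(x-\Pi x)$.

**Lemma 2** *There is an event $\mathcal E$, determined by Steps 1 and 2, with $\Pr[\mathcal E]\ge1-2\varepsilon$ and the following property. Given any outcome of these steps in $\mathcal E$ and any $\theta$, the vector $\hat x$ is a sample of a template, and $x^*\in\operatorname{co}(GT'x)$ for all values of the noise.*

*Proof.* Only (T3) needs to be checked for the first claim. Fix a large population and a sign, and let $m_l$ count the entries of $u$ equal to $\pm\rho^l$ in this population. Condition on the unbiased rounding in Step 1. Condition also on the set of coordinates that were rounded to a level at least $l$ and end at level $l$ or $l-1$, and let $m\ge m_l$ be its size. Each of these coordinates ends at level $l-1$ independently with probability $1/3$.

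If $X$ is binomial with parameters $m$ and $1/3$, then $\mathbb E[(1+m)/(1+X)]\le3$. Jensen's inequality gives

$$\mathbb E\big[\log(1+m_l)-\log(1+m_{l-1})\big]_+\le\log3.$$

Read from the top level downwards, the sequence $\log(1+m_l)$ starts at zero and stays below $\log(1+P)$. Its total variation is at most $\log(1+P)$ plus twice the sum of its decreases. Over the levels with $l+1\in\mathcal L$, the expected variation is therefore $O(\log(2PR))$.

The exponents $e_{l+1}=\lfloor\log_\rho\max\{1,m_l\}\rfloor$ describe the multiplicities in $w$. They differ from $\log_\rho(1+m_l)$ by at most $1+\log_\rho2$. By Markov's inequality we can choose $D_0(\delta,k)$ so that (4) holds for all of the at most $2k$ sequences with probability at least $1-\varepsilon$.

The ratios $w_i/v_i$ have mean $1$ and lie in $[0,1+4\gamma]$, so $\mathbb E|w_i-v_i|\le8\gamma|v_i|$. Hence $\|w_I-v_I\|_1\le\frac12\theta_0\|v_I\|_1$ for all large populations $I$, except with probability $16k\gamma/\theta_0\le\varepsilon$. Let $\mathcal E$ be the event that these bounds and (4) hold.

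On $\mathcal E$, Lemma 1 applies to $y_I$ and $v_I$ with parameter $3\theta_0$ for each large population $I$. Therefore

$$x^*\in\operatorname{co}\big(H(x+39\theta_0v)\big).$$

Let $x^0=x-\Pi x$ and $\mathcal D=\operatorname{co}(Gx^0)$, which contains $0$. Let $p$ be obtained by averaging $x^0$ within every population. Then $p\in\mathcal D$. Averaging only within the small populations shows that $p+v\in\mathcal D$. Since $G$ permutes the populations, the orbit of $p$ has at most $k!$ points, and these sum to zero. Thus $-p\in k!\,\mathcal D$ and $v\in(1+k!)\mathcal D$. It follows that $x^0+39\theta_0v\in\lambda\mathcal D$, as required. ∎

**Lemma 3** *If $s^\top x>1$, then*

$$\Pr[\mathcal E,\ s^\top x^*>1]\ge\tfrac12-5\varepsilon,\tag{7}$$

*and for either choice of the sign,*

$$\Pr[\mathcal E,\ s^\top x^*>1-\delta/8]+\Pr[\mathcal E,\ \pm s^\top x^*>1/\varepsilon]\ge1-16\varepsilon.\tag{8}$$

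*Proof.* We first show that the noise of Step 3 dominates the rounding errors. Let $r=Qs$, so that $s^\top(x^*-x)=r^\top(y-v)$. Define the seminorms

$$\|d\|_\circ^2=\sum_ir_i^2d_i^2,\qquad\|d\|_u^2=\|d\|_\circ^2+\sum_{A\text{ cell of }u}\Big(\sum_{i\in A}r_id_i\Big)^2.$$

By independence in Step 1, both $\mathbb E(r^\top(u-v))^2$ and $\mathbb E\|u-v\|_\circ^2$ are at most $2\gamma\|v\|_\circ^2$.

In Step 2, the multipliers $\xi_i$ of one cell have variance $\gamma$ and a common covariance in $[-\gamma,\gamma]$. Consequently,

$$\operatorname{Var}\Big(\sum_i d_i\xi_i\Big)\le2\gamma\sum_i d_i^2+\gamma\Big(\sum_i d_i\Big)^2.$$

Summing over the independent cells gives

$$\mathbb E\big[(r^\top(w-u))^2\mid u\big]\le2\gamma\|u\|_u^2,\qquad\mathbb E\big[\|w-u\|_u^2\mid u\big]\le3\gamma\|u\|_u^2.$$

By Markov's inequality, except with probability $9\sqrt\gamma\le\varepsilon$, we have

$$|r^\top(u-v)|,\ \|u-v\|_\circ\le\gamma^{1/4}\|v\|_\circ\quad\text{and}\quad|r^\top(w-u)|,\ \|w-u\|_u\le\gamma^{1/4}\|u\|_u.$$

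Condition on an outcome of Steps 1 and 2 that satisfies these four bounds and lies in $\mathcal E$. Such outcomes have probability at least $1-3\varepsilon$. For $\sigma=\|w\|_u$, the triangle inequality gives $\|v\|_\circ\le2\|u\|_u\le4\sigma$. Hence $|r^\top(w-v)|\le6\gamma^{1/4}\sigma\le\varepsilon\theta\sigma$ for every $\theta\in\Theta$. With $t=s^\top x$, we obtain

$$s^\top x^*=t+\theta\sigma(Z+\zeta),\qquad|\zeta|\le\varepsilon.$$

Here $\zeta$ is fixed once $\theta$ is, and $Z$ is a linear combination of independent uniform variables with variance $1/3$. (If $\sigma=0$, take any such $Z$.) The density of $Z$ is symmetric and log-concave. It is bounded by $2$, because a log-concave density never exceeds the reciprocal of its standard deviation. Thus $\Pr[Z\ge\varepsilon]\ge\frac12-2\varepsilon$, which proves (7).

For (8), we distinguish three ranges of $\theta$.

- If $\theta\sigma\le\varepsilon^2t$, then $|Z|\le1/\varepsilon$ implies $s^\top x^*\ge(1-2\varepsilon)t>1-\delta/8$. This has probability at least $1-\varepsilon$.
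- If $\theta\sigma\ge t/\varepsilon^2$, then $Z>3\varepsilon$ implies $s^\top x^*>1/\varepsilon$, and $Z<-3\varepsilon$ implies $s^\top x^*<-1/\varepsilon$. Each event in (8) then has conditional probability at least $\frac12-6\varepsilon$.
- At most one $\theta\in\Theta$ lies strictly between these ranges, and it is drawn with probability at most $\varepsilon$.

The left-hand side of (8) is therefore at least $(1-3\varepsilon)(1-\varepsilon)(1-12\varepsilon)\ge1-16\varepsilon$. ∎

**Proof of Theorem 1.** The bound on the effort follows from the number of templates and Hoeffding's inequality. For a template $\omega$, let $F_\omega$ be the expectation of $F(\alpha\hat x)$ over its samples. A sample satisfies $F(\alpha\hat x)\ge F_\omega-\eta'$ with probability at least $\eta'$. With probability at least $1-\beta$, every template therefore yields such a sample, and all simulations are accurate. We assume this from now on.

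*Upper bound.* A feasible $p$ defines a distribution in $\mathcal P$, namely the corresponding mixture of the uniform distributions on the orbits $Gq$. Its image under $T_\lambda$ has violation probability $\sum_qp_qF(T_\lambda q)$. Thus $\ell\le V(\mathcal P_\lambda,\mathcal S)+\eta'$. Since $3\kappa\eta'\le\eta$, the second inequality in (3) holds.

*Comparison with templates.* Call a template *compatible* with $x\in\mathcal C$ if all its samples lie within $\ell_\infty$-distance $\delta/8$ of $\operatorname{co}(GT'x)$. Let $\bar F(x)$ be the largest $F_\omega$ over the compatible templates. Compatibility is a closed condition on $x$, so $\bar F$ and a maximizing template can be chosen measurably. By (6) and Lemma 2, compatible templates exist, and the rounding of $x$ satisfies

$$\bar F(x)\ge\mathbb E\big[\mathbb I_{\mathcal E}\,F(\alpha\hat x)\big].$$

For each $\pi\in G$ with $\pi x\notin\mathcal S$, choose $s$ with $s^\top x>1$ and $s^\top z\le1$ on $\pi^{-1}\mathcal S$. Condition (W) gives $\|s\|_1\le1$. If $s^\top x^*>1-\delta/8$, then $s^\top(\alpha\hat x)>\alpha(1-\delta/4)\ge1$, so $\pi(\alpha\hat x)\notin\mathcal S$. In case (i), the same conclusion follows from $s^\top x^*<-1$. Averaging (7) and (8) over $\pi$ yields

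$$\bar F\ge(\tfrac12-5\varepsilon)F,\qquad\bar F\ge(1-16\varepsilon)F\ \text{ in case (i)},\qquad\bar F+F'\ge(1-16\varepsilon)F.\tag{9}$$

Here $F'(x)=\Pr[\mathcal E,\ \pi x^*\notin\varepsilon^{-1}\mathcal S]$ for an independent uniform $\pi\in G$.

*Case (ii).* Write $V=V(\mathcal P,\mathcal S)$ and $m=\lfloor1/(3\varepsilon)\rfloor\ge1/(4\varepsilon)$. We claim that $V(\mathcal P,m\mathcal S)\le9V/m$.

Let $z_1,\dots,z_m$ be independent samples from a distribution in $\mathcal P$ that leaves $m\mathcal S$ with probability $p_0$. Their average with independent random signs again has a distribution in $\mathcal P$. Condition on the samples, and suppose that some $z_i$ lies outside $m\mathcal S$. Fix a functional that separates it from $m\mathcal S$. With probability at least $1/4$, the sign of $z_i$ is positive and the functional is nonnegative on the remaining signed sum. The average then lies outside $\mathcal S$. Hence $1-(1-p_0)^m\le4V\le4/5$, so $mp_0\le-\log(1-4V)\le9V$. This proves the claim.

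Now draw $x$ from $\mathbb P\in\mathcal P$. Put $z=\pi x^*/3$ on $\mathcal E$ and $z=\pi x/3$ otherwise. The vector $z$ has an invariant distribution, satisfies $\Pi z=\Pi x/3$ and lies in $\operatorname{co}(\pm Gx)$. Its distribution therefore belongs to $\mathcal P$, and

$$\mathbb E_{\mathbb P}[F']\le V(\mathcal P,m\mathcal S)\le36\varepsilon V.$$

Together with (9) and $\varepsilon=\delta/200$, this shows that in the general case and in cases (i) and (ii),

$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[\bar F]\ge(1+\delta/8)\,V(\mathcal P,\mathcal S)/\kappa.\tag{10}$$

*Lower bound.* Fix $\mathbb P\in\mathcal P$. Assign to each $x\in\mathcal C$ a drawn sample $\hat x$ of a compatible template with $F(\alpha\hat x)\ge\bar F(x)-\eta'$, and let $q(x)=T_\lambda^{-1}(\alpha\hat x)$. Put $\vartheta=1-\alpha/\lambda\ge\delta/4$. The inverse of $T'$ commutes with $G$ and does not increase the $\ell_\infty$-norm. Therefore

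$$q(x)=(1-\vartheta)x'+d,\qquad x'\in\operatorname{co}(Gx),\qquad\|d\|_\infty\le\delta/8.$$

Since $d/\vartheta\in\mathcal B$, convexity and (W) give $q(x)\in\mathcal C$ and $g(q(x))\le(1-\vartheta)g(x)+\vartheta b$. Moreover, $\Pi x'=\Pi x$ has mean zero, so $d_0=\mathbb E_{\mathbb P}[\Pi q]$ satisfies $\|d_0\|_\infty\le\delta/8$.

The point $-8d_0/\delta$ is a mixture of the vertices added in the first step of the algorithm. Combining the distribution of $q(x)$ and this mixture in the ratio $1:\delta/8$ gives a feasible solution of the linear program. Its value is at least $\mathbb E_{\mathbb P}[\bar F]/(1+\delta/8)-2\eta'$. By (10), $\ell\ge V(\mathcal P,\mathcal S)/\kappa-2\eta'$, which is the first inequality in (3). ∎

We turn to Theorem 2. Put $\Lambda=\lambda^2$. From now on, constants depend only on $\lambda$, and $P$ is sufficiently large. A *separated family* of size $N$ consists of vectors $v_1,\dots,v_N\in\mathcal B$ with $\mathbf e^\top v_a=0$ and convex $G$-invariant functions $f_1,\dots,f_N$ on $\mathbb R^P$ such that

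$$f_a(v_a)>1,\quad f_a(\Lambda v_a)\le4\Lambda,\quad f_a(\Lambda v_{a'})\le\tfrac12\ \ (a'\ne a),\quad f_a\le\tfrac12\ \text{on }P^{-2}\mathcal B.\tag{11}$$

**Lemma 4** *If a transitive group has a separated family of size $N$, then the task in Theorem 2 requires at least $N/(24\Lambda)$ oracle calls.*

*Proof.* Let $\mathcal C$ be the convex hull of $P^{-3}\mathcal B$ and the orbits $Gv_a$. Define

$$\mathcal S_0=T_\lambda\mathcal C\supseteq\mathcal C,\qquad\mathcal S_a=\{z\in\mathcal S_0:f_a(z)\le1\}.$$

After rescaling, (W) holds with $R=P^3$. We have $V(\mathcal P_\lambda,\mathcal S_0)=0$, while the uniform distribution on $Gv_a$ shows that $V(\mathcal P,\mathcal S_a)=1$.

Every $z\in\mathcal S_0$ is a convex combination of points of $\Lambda\operatorname{co}(Gv_a)$, with weights $t_a$, and a point of $T_\lambda(P^{-3}\mathcal B)\subseteq P^{-2}\mathcal B$. By (11), $f_a(z)\le\frac12+4\Lambda t_a$. Hence $z$ lies outside at most $8\Lambda$ of the sets $\mathcal S_a$. Queries outside $\mathcal S_0$ can be answered identically in all instances.

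For a uniformly random $a$, an algorithm with $n$ queries therefore behaves identically on $\mathcal S_0$ and $\mathcal S_a$, except with probability $8\Lambda n/N$. This probability must be at least $1/3$. ∎

**Lemma 5** *(a) If $|G|\le\exp(P^{3/4})$, then $G$ has a separated family of size $\exp(\Omega(P))$.*

*(b) If $P=nm$ with $n\ge2$, then $\operatorname{Sym}(n)\wr\operatorname{Sym}(m)$, and hence each of its subgroups, has a separated family of size $P^{\Omega(\min\{m,\log P\})}$.*

*Proof.* For (a), draw $N=\lfloor\exp(P/(100\Lambda^2))\rfloor$ independent uniform unit vectors orthogonal to $\mathbf e$, and set $f_a(z)=2\max_{\pi\in G}(\pi v_a)^\top z$. For $a\neq a'$, an inner product $(\pi v_a)^\top v_{a'}$ exceeds $1/(4\Lambda)$ with probability at most $\exp(-(P-1)/(32\Lambda^2))$. A union bound shows that (11) holds with positive probability.

For (b), put $\zeta=1/(8\Lambda)$ and fix an even integer $h$ with $\sqrt h\ge1+2/\zeta$. We use random codes. In a ground set of size $X$, two independent uniform subsets of size $t=\lfloor\zeta X/8\rfloor$ share at least $j=\lceil\zeta t\rceil$ points with probability at most $\binom tj(t/X)^j\le e^{-\zeta t}$. Given at most $e^{\zeta t/2}$ permutations $\pi$ of the ground set, there are thus $\lfloor e^{\zeta t/4}\rfloor=\exp(\Omega(X))$ subsets of size $t$ with

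$$|\pi a\cap a'|\le\zeta t\qquad\text{for all these }\pi\text{ and all }a\ne a'.\tag{12}$$

Let $c_0\in(0,1/2)$ be a sufficiently small constant.

*Few clusters: $m\le P^{c_0}$.* Let $L=\lfloor\log_hn\rfloor-1$. Choose $u_1,\dots,u_L\in\mathbb R^n$ with disjoint supports, where $u_j$ has $h^j$ nonzero entries, half equal to $h^{-j/2}$ and half to $-h^{-j/2}$. These are unit vectors, and any rearrangements of $u_i$ and $u_j$ have inner product at most $h^{-|i-j|/2}$.

Apply (12) to the ground set $\{1,\dots,m\}\times\{1,\dots,L\}$ and the $m!$ permutations of the first factor. This is possible for small $c_0$, since $\log m!\le c_0m\log P$ and $L=\Omega(\log P)$. Let $v_a$ equal $\sum_{j:(i,j)\in a}u_j$ on cluster $i$, and set

$$f_a(z)=\frac2t\max_\pi\,(\pi v_a)^\top z,$$

where $\pi$ ranges over the whole group. Then $f_a(v_a)=2$, and for $a'\ne a$,

$$f_a(\Lambda v_{a'})\le2\Lambda\Big(\zeta+\frac{2}{\sqrt h-1}\Big)\le\frac12.$$

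Also $f_a(z)\le2\|z\|_2$. Thus (11) holds, with $\exp(\Omega(mL))=P^{\Omega(m)}$ members.

*Many clusters: $m>P^{c_0}$.* Let $L=\lfloor\frac18\log_hm\rfloor$, and apply (12) to $\{1,\dots,L\}^2$ and the identity. A cluster has *type* $(i,j)$ if its entries are $(h^{-i},h^{-i-j},0,\dots,0)$. Let $w_a$ have $h^{2i+L-j}$ clusters of type $(i,j)$ for each $(i,j)\in a$, and let all its other clusters vanish. This uses at most $h^{3L}\le m$ clusters. Set $v_a=w_a-\bar w_a\mathbf e$, where $\bar w_a\le h^{3L}/P$ is the average entry.

For a cluster $B$, let $X_B(z)$ be its largest entry and $Y_B(z)$ the sum of its other entries. Then $X_B$ is convex and $Y_B$ is concave. The functions

$$\varphi_{ij}(z)=h^{j-i-L}\sum_B\big[X_B(z)-h^{j-1}Y_B(z)-h^{-i-1/2}\big]_+,\qquad f_a=\frac2t\sum_{(i,j)\in a}\varphi_{ij}$$

are therefore convex and invariant. They vanish on $P^{-2}\mathcal B$, where $|X_B-h^{j-1}Y_B|\le h^Ln/P^2\le h^{-7L}$.

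For $\nu\in[1,\Lambda]$, passing from $\nu w_{a'}$ to $\nu v_{a'}$ changes $X_B-h^{j-1}Y_B$ by at most $\Lambda h^{4L}/m\le h^{-i-1}$. Also $h^{-i-1/2}\ge(\Lambda+1)h^{-i-1}$. It follows that zero clusters, and clusters of a type $(i',j')$ with $i'>i$ or $j'<j$, contribute nothing to $\varphi_{ij}(\Lambda v_{a'})$. The clusters of any other type $(i',j')$ together contribute at most $\Lambda h^{-(i-i')-(j'-j)}$. Summing the geometric series gives

$$\varphi_{ij}(\Lambda v_{a'})\le\Lambda\big(\mathbb I_{[(i,j)\in a']}+3/h\big).$$

For $(i,j)\in a$, the clusters of type $(i,j)$ alone give $\varphi_{ij}(v_a)\ge1-2/h-h^{-1/2}>\frac12$. Since $3/h\le\zeta$, these bounds and (12) imply (11). The family has $\exp(\Omega(L^2))=P^{\Omega(\log P)}$ members. ∎

**Proof of Theorem 2.** Among the $G$-invariant partitions of the coordinates into blocks of size at least two, choose one with the largest number $m\ge1$ of blocks. By transitivity, all blocks have size $n=P/m$, and $G\subseteq\operatorname{Sym}(n)\wr\operatorname{Sym}(m)$. If $m\ge\min\{k(G),\log P\}$, then Lemmas 4 and 5(b) prove the claim. Assume therefore that $m<k(G)$ and $m<\log P$.

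By maximality of $m$, the stabilizer of a block acts primitively on that block. A primitive group of degree $n$ that does not contain $\operatorname{Alt}(n)$ has order below $50n^{\sqrt n}$ [11]. If the induced group is of this kind, then

$$|G|\le m!\,\big(50n^{\sqrt n}\big)^m\le\exp(P^{3/4}),$$

and Lemmas 4 and 5(a) prove the claim.

It remains to exclude that the induced group contains $\operatorname{Alt}(n)$. Suppose that it does, and let $G_0$ be the normal subgroup of $G$ that maps every block to itself. Its index is at most $m!<n!/2$. On each block, $G_0$ thus induces a nontrivial normal subgroup of $\operatorname{Alt}(n)$ or $\operatorname{Sym}(n)$, and this subgroup contains $\operatorname{Alt}(n)$. The commutator subgroup $G_1$ of $G_0$ is therefore normal in $G$, lies in $\operatorname{Alt}(n)^m$ and projects onto each factor.

By Scott's lemma [14], a subgroup of a product of nonabelian simple groups that projects onto each factor is a direct product of full diagonal subgroups. If $G_1=\operatorname{Alt}(n)^m$, then $k(G)\le m$, a contradiction. Otherwise, the actions of $G_1$ on some two blocks are linked by an automorphism of $\operatorname{Alt}(n)$. For $n\ge7$, every such automorphism is induced by a bijection of the points [7]. Hence two distinct coordinates have the same stabilizer in $G_1$.

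Having the same stabilizer in $G_1$ is a $G$-invariant equivalence relation. By transitivity, all its classes have at least two elements. Each class meets each block at most once, so there are at least $n>m$ classes. This contradicts the choice of $m$. ∎

**Remark 1** For $\lambda=1$, no bound on the number of calls is possible even if $G=\operatorname{Sym}(P)$ and $P\ge3$. In Lemma 4, take any $N$ unit vectors orthogonal to $\mathbf e$ from distinct orbits. Obtain $\mathcal S_a$ from $\mathcal C$ by imposing $\max_\pi(\pi v_a)^\top z\le1-\zeta$. For sufficiently small $\zeta>0$, the removed pieces are disjoint, so at least $N/3$ calls are needed.

**Proof of Theorem 3.** Consider a graph on $\{1,\dots,N\}$ with clique number $\omega\ge2$. Put $A=4N^2$, $a_i=i+Ai^2+A^2i^3$ and $P=8a_N=O(N^7)$. A sum of three of the $a_i$ determines the first three power sums of the indices, and hence their multiset. This remains true modulo $P$. Index the coordinates by $\mathbb Z_P$, let $\Delta=\{a_i-a_j:\{i,j\}\text{ is an edge}\}$, and set

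$$\mathcal C=\{z\in2\mathcal B:\ z_p+z_q\le2\ \text{ for all }p\ne q\text{ with }p-q\notin\Delta\},\qquad\mathcal S=\{z:z_0\le3/2\}.$$

Condition (W) holds with $R=2$.

Call a subset of $\mathbb Z_P$ *admissible* if all its nonzero differences lie in $\Delta$. The numbers $a_i$ of a clique form an admissible set. Conversely, translate an admissible set so that it contains $0$. Its other elements have unique representations $a_i-a_j$ with $\{i,j\}$ an edge. For two of them, an identity

$$(a_i-a_j)-(a_{i'}-a_{j'})=a_p-a_q$$

forces the multisets $\{i,j',q\}$ and $\{j,i',p\}$ to agree, and thus $i=i'$ or $j=j'$. Consequently, all the elements share their first index or all share their second index. The indices that occur then form a clique of the same size as the admissible set. The largest admissible sets therefore have size $\omega$.

If $I$ is such a set, then $2(\mathbb I_I-(\omega/P)\mathbf e)$ lies in $\mathcal C$, sums to zero and has $\omega$ entries above $3/2$. Its orbit shows that $V(\mathcal P,\mathcal S)\ge\omega/P$.

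For $z\in\mathcal C$ and $p\ne q$ with $p-q\notin\Delta$, we have

$$(T_{1.1}z)_p+(T_{1.1}z)_q\le1.21\cdot2+0.11\cdot4<3.$$

The entries of $T_{1.1}z$ above $3/2$ thus form an admissible set, and $V(\mathcal P_{1.1},\mathcal S)\le\omega/P$.

A $(P^{1/8},1.1,1/P)$-estimate therefore satisfies $\omega\le P\hat V\le P^{1/8}\omega+1$ and approximates the clique number within a factor $O(N^{7/8})$. Approximating it within $N^{1-\zeta}$ is NP-hard for every fixed $\zeta>0$ [17]. ∎
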